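# The Price of Removing Bridge Noise: Limits of Neural Sampling on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural samplers for periodic systems, including ATLAS, learn the velocity and score of an interpolant that starts from the uniform distribution on a flat torus, often with no Gaussian bridge noise. For Gaussian diffusions, a small regression loss suffices for efficient sampling, however stiff the potential. Here we show that this principle fails for the noiseless torus interpolant. In large dimension $D$ and for each $k\le\sqrt D$, we construct $2^k$ smooth many-body potentials with macroscopically separated Boltzmann ensembles, and a single velocity field with excess loss $O(k^2/D)$ for all of them. Given this field and the exact score, energy and force, every sampler that is accurate on the whole family needs at least $(2^{k-1}-1)/(2D)$ evaluations. With an exact score, a polynomial energy range and a small loss tolerance of order at least $(\log G)^2/D$, the worst-case cost is linear in the largest force $G$, up to polynomial factors in $D$.

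The hard potentials are not translation invariant, and this is essential. For translation-invariant potentials, a jump sampler turns a combined velocity and score loss $\mathcal L$ into Wasserstein error $O(\sqrt{\mathcal L}+\delta)$ with $\mathrm{poly}(D,1/\delta)$ evaluations, whatever the forces. Restoring bridge noise gives the same guarantee for every smooth potential.

## Introduction

Atomic coordinates in a periodic cell live on a flat torus. A simple generative model on this space starts from the uniform distribution and moves each coordinate along the shortest path to its destination [1]. This construction underlies models of crystals [2] and recent neural samplers for atomistic systems [3,4]. ATLAS [3] places it among stochastic interpolants [5] and learns both a velocity and a score. Its score identity and its fixed-point theorem hold for general smooth positive densities, even when the Gaussian bridge noise $\gamma$ vanishes, and its experiments use $\gamma\equiv0$.

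These theorems concern exact fields in continuous time. A working sampler has imperfect fields and can evaluate them only finitely often. For Gaussian diffusions this gap is well understood: a small mean-square loss gives a sampler of polynomial cost, with no smoothness assumption on the target [6,7]. Xun and Price [8] proved a lower bound of $\widetilde\Omega(\sqrt D)$ evaluations in that setting, at inverse-polynomial accuracy. For geodesic interpolants, convergence is known under regularity assumptions and with control of the derivatives of the learned field [9], and a sampling theory for non-Gaussian sources is emerging [10]. A small velocity loss is also known not to protect particular integrators [11,12]. Such examples leave open whether a better sampler could use the same fields successfully.

In this work, we show that for the noiseless torus interpolant no sampler can do so in general. Uniform box noise can act as an erasure channel. A parity constraint then affects the velocity only during a very short time, although it selects between macroscopically different ensembles. This yields a lower bound exponential in a power of $D$, at vanishing loss, even with exact scores, energies and forces. We match its dependence on the force by an upper bound. We then prove that either bridge noise or global translation invariance removes the obstruction. The results of ATLAS therefore admit a force-independent sampling guarantee for translation-invariant potentials, but not in the generality in which they are stated.

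## Results

### Overview of the sampling model

Let $p\propto e^{-V}$ on $\mathbb T^D=(\mathbb R/\mathbb Z)^D$, where $V=\beta U$ is smooth. With $\theta=1-t$, the ATLAS interpolant for the schedule $\alpha(t)=t$ can be written as

$$
x_t=\mathrm{wrap}\big(x_1-\theta\Delta+\gamma(t)z\big). \tag{1}
$$

Here $x_1\sim p$, $\Delta\sim\mathrm{Unif}[-\tfrac12,\tfrac12)^D$ and $z\sim\mathcal N(0,I)$ are independent. We denote the density of $x_t$ by $p_t$. Its velocity is $b=\mathbb E[\Delta+\dot\gamma z\mid x_t]$ and its score is $s=\nabla\log p_t$. For learned heads $\hat b,\hat s$, define

$$
\mathcal L=\int_0^1\mathbb E_{p_t}\big[\|\hat b-b\|^2+\|\hat s-s\|^2\big]\,dt,
\qquad
\mathcal E=\int_0^1\mathbb E_{p_t}\|\hat b-b\|^2\,\frac{dt}{1-t}. \tag{2}
$$

Both losses are summed over all $D$ coordinates. The first is the excess of the ATLAS objective over its minimum when the buffer holds exact Boltzmann samples. Our examples control the more demanding velocity loss $\mathcal E$. They therefore apply to any other increasing $C^1$ schedule $\alpha$, which is a time change with excess velocity loss at most $\mathcal E\max\dot\alpha$.

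Sampling error is measured by the 1-Wasserstein distance $W$ for the root-mean-square metric $\mathrm{dist}(x,y)=D^{-1/2}\|\mathrm{wrap}(x-y)\|$. A constant error in $W$ thus means a displacement of a fixed fraction of the cell per coordinate. A *call* evaluates a head, or the energy and force, at one point. The letters $c,C$ denote positive absolute constants.

### One velocity field fits many separated ensembles

Let $\gamma\equiv0$, let $D$ be large and let $1\le k\le\sqrt D$. We construct $2^k$ smooth positive densities, concentrated on sets at mutual distance above $1/250$, and one field $\hat b$ such that

$$
\mathcal E\le Ck^2/D \tag{3}
$$

for each of them and for every mixture of them (Proposition 1). Already for $k=1$, a velocity with loss $O(1/D)$ leaves the weights of two distant phases completely undetermined. No sampler that sees only this velocity can be accurate for both phases, even with unlimited computation.

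Score matching at a single noise level is known to miss phase weights [13]. Here the ambiguity survives integration over all noise levels. It also persists for translation-invariant systems of $N$ atoms, with two phases and loss $O((\log N)^2/N)$ (Proposition 3).

### Exact scores and forces leave an exponential barrier

The score head of ATLAS resolves this ambiguity in principle. With the exact score, the continuous-time diffusion with drift $\hat b+s/2$ and unit noise has Kullback–Leibler (KL) error at most $\mathcal L/2$, by Girsanov's theorem (compare [5]).

However, this accuracy cannot be reached cheaply. Give a sampler the field $\hat b$ for free, and let it call the exact score, energy and force. To reach $W\le1/2000$ on every member of the family, it needs

$$
K\ge\frac{2^{k-1}-1}{2D} \tag{4}
$$

calls (Proposition 2). For example, $k=\lfloor D^{1/3}\rfloor$ gives loss $O(D^{-1/3})$ and cost $2^{\Omega(D^{1/3})}$. The bound covers all adaptive randomized algorithms, including predictor–corrector steps, churn, path reweighting and sequential Monte Carlo.

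### Translation invariance or bridge noise restores efficient sampling

Suppose either that $\gamma\equiv0$ and $V$ is invariant under rigid translation of all atoms, or that $\gamma(t)=t(1-t)$ and $V$ is any smooth potential. The jump sampler in Methods then achieves

$$
W\le C\big(\sqrt{\mathcal L}+\delta\big) \tag{5}
$$

with $\mathrm{poly}(D,1/\delta)$ calls to the two heads (Proposition 4). Neither the cost nor $C$ depends on the temperature, the barriers or the forces. The heads need only be measurable.

The role of the symmetry has a short explanation. Averaging over a box controls the mixed derivatives $\partial_i\partial_jp_t$, $i\ne j$, in $L^1$, but not the pure derivatives $\partial_j^2p_t$. Translation invariance expresses each pure derivative as a sum of mixed ones.

It follows that the treatment of the translation mode matters. The zero-center-of-mass projection used by ATLAS preserves (5). Pinning one atom and interpolating the relative coordinates does not, since any potential on $\mathbb T^{dN}$, including our hard examples, is a translation-invariant potential of $N+1$ atoms in those coordinates.

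### The worst-case cost is linear in the force

Let $\gamma\equiv0$, and consider all smooth potentials with $\max_j|\partial_jV|\le G$ and $\max V-\min V\le D^2$. Let $K^\star$ be the least number of calls that guarantees $W\le1/2000$, given the exact score, energy and force, and a velocity head with $\mathcal E\le\varepsilon$. For large $D$, $G\ge D^8$ and $C(\log G)^2/D\le\varepsilon\le c$,

$$
c\,G\,D^{-7}\le K^\star\le G\,D^{C}. \tag{6}
$$

The lower bound is (4) with the largest $k$ allowed by the force bound in Proposition 1(i). The upper bound is Proposition 5 with a small constant $\delta$. The exponent of $G$ is therefore exact in this regime.

## Discussion

We have shown that removing the bridge noise leaves the score identity intact but changes what the training loss certifies. On the same targets and at the same vanishing loss, sampling has polynomial cost with bridge noise and can require $2^{D^{\Omega(1)}}$ calls without it. For translation-invariant particle systems, the noiseless interpolant retains a guarantee with a dimension-free loss tolerance. Our examples show that this guarantee fails if either the symmetry or the score head is dropped.

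Several restrictions should be kept in mind. First, the hard potentials are artificial many-body functions of labeled coordinates, and the common velocity is constructed by hand. We do not claim that training on a pair potential produces such a field. Second, the positive results concern our jump sampler rather than the Euler–Maruyama scheme of ATLAS, and their polynomial exponents are too large for practical use. Finally, the lower bounds do not cover exact velocities or losses far below $1/D$.

## Methods

### Parity-locked ensembles

Put $n=\lfloor D/(2k)\rfloor$ and $m=D-kn\ge D/2$. Split the coordinates into $k$ *key blocks* of length $n$ and $m$ *payload* coordinates. The key blocks conceal a label $S\in\{0,1\}^k$. The payload separates different labels geometrically.

For the payload we use coset coding, as in the wiretap channel of Ozarow and Wyner [14], with the greedy Gilbert–Varshamov construction. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ elements. Take a binary linear code of length $m$ that is maximal subject to all nonzero weights exceeding $m/10$. By maximality, the balls around its words cover $\{0,1\}^m$, so its dual $\mathcal C$ has at most $2^{0.47m}$ words. By duality, any set of at most $m/10$ bits of a uniform word in a coset of $\mathcal C$ is independent and uniform.

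At most $2^{0.94m}$ words lie within distance $m/10$ of a given coset. Since $k\le0.06m$ for large $D$, we can greedily choose $2^k$ cosets $\mathcal C_S$ at mutual distance above $m/10$.

Given $S$, draw $w\in\{0,1\}^D$ with independent blocks. The $i$th key block is uniform among words of parity $S_i$, and the payload is uniform on $\mathcal C_S$. Put $a_j=1/2$ on key coordinates and $a_j=1/40$ on payload coordinates. Enumerate the labels by $\iota(S)\in\{0,\dots,2^k-1\}$, and set

$$
\rho=D^{-3},\qquad \omega=2^{-k-2}\rho,\qquad \xi_S=(4\iota(S)+2)\,\omega .
$$

The intervals $O_S=[\xi_S-\omega,\xi_S+\omega]$ are disjoint subsets of $[0,\rho]$. Let $\zeta_j$ be independent with density $\varphi(\zeta)=c_0e^{-1/(1-\zeta^2)}$ on $(-1,1)$, where $c_0\approx2.25<e$. Let $q_S$ be the density of

$$
y_j=a_jw_j+\xi_S+\omega\zeta_j,\qquad j=1,\dots,D .
$$

The targets are $p_S=(1-\rho)q_S+\rho$, with potentials $V_S=-\log p_S$.

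### A common velocity field

For $\gamma\equiv0$, the law of $x_1$ given $x_t=x$ is the target restricted to a box. We call its sides $x_j+[-\theta/2,\theta/2]$ the *windows*.

Let $b_S$ be the velocity of $p_S$, and let $q_{S,t}$ be the density of $x_t$ when $x_1\sim q_S$. Define a label-free field $b^*$ coordinatewise: $b_j^*(x,t)$ is the mean of $\mathrm{wrap}(v-x_j)/\theta$ over the sites $v\in\{0,a_j\}$ in window $j$, and is zero if there are none. Set

$$
\hat b(x,t)=\begin{cases}
b_S(x,t)&\text{if }q_{S,t}(x)>0\text{ for exactly one }S,\\
b^*(x,t)\,\mathbf 1\{\theta\ge1/4\}&\text{otherwise.}
\end{cases} \tag{7}
$$

### A jump sampler with a symmetric cutoff

The sampler estimates Metropolis ratios by integrating the learned score, an idea used by Sjöberg et al. [15]. We add a drift and a symmetric cutoff. The cutoff prevents errors in regions of negligible density from corrupting the estimate.

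Given $\delta\in(0,1/4)$ and the constant $A\ge1$ from Proposition 4, put

$$
\ell=\frac{\delta}{4DA^2},\qquad h=\frac{\ell^2}{2D},\qquad M=\Big\lceil\frac{DA}{\delta^2}\Big\rceil,\qquad r=\frac{\ell}{M}.
$$

Clip each $\hat b_j$ to $[-A,A]$. Start with $x$ uniform on $\mathbb T^D$ and $t$ uniform on $[\delta/D,\delta/D+h)$. While $t+h\le1-\delta$, repeat the following steps.

1. Choose a coordinate $j$ and a sign $\varsigma$ uniformly. Put $x^{(i)}=x+i\varsigma re_j$ for $0\le i\le M$, and $x'=x^{(M)}$.
2. Call the edge from $x$ to $x'$ *cut* if $r\sum_{i=0}^M|\hat s_j(x^{(i)},t)|>1/4$.
3. If the edge is not cut, move to $x'$ with probability
$$
\hat a=\tfrac12\big[\min(1,\hat R)+\varsigma\ell\,\hat b_j(x,t)\big],\qquad
\hat R=\prod_{i=0}^{M-1}\big(1+\varsigma r\,\hat s_j(x^{(i)},t)\big).
$$
4. Increase $t$ by $h$.

On an uncut edge, every partial product in $\hat R$ lies in $[3/4,2]$. Since $\ell A\le1/4$, we have $\hat a\in[1/4,5/8]$.

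---

# Supplementary Information

## 1 Method details

### 1.1 The common velocity

**Proposition 1 (Common velocity).** *Let $\gamma\equiv0$, let $D$ be sufficiently large and let $1\le k\le\sqrt D$. Then:*

*(i) Each $V_S$ is smooth, with $\max_j|\partial_jV_S|\le C2^kD^6$ and $\max V_S-\min V_S\le D^2$.*

*(ii) The sets $Y_S=\operatorname{supp}q_S$ satisfy $p_S(Y_S)\ge1-D^{-3}$ and have mutual distance above $1/250$.*

*(iii) The field (7) has $\mathcal E\le Ck^2/D$ for every $p_S$ and every mixture of the $p_S$.*

*Proof.* (i) The density $q_S$ is a mixture of product bumps with disjoint supports. Since $\varphi\le1$, we have $\rho\le p_S\le\omega^{-D}$. Put $B=1+\log(\omega^{-D}/\rho)\le CD^{3/2}$, which bounds the range of $V_S$.

Inside a bump, let $u=1/(1-\zeta_j^2)$. Then $|\partial_j\log q_S|\le2u^2/\omega$ and $q_S/\rho\le e^{B-u}$. Hence

$$
|\partial_jV_S|\le\frac{2u^2}{\omega}\min(1,e^{B-u})\le\frac{2B^2}{\omega}=:G_0\le C2^kD^6 .
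$$

(ii) Points with different labels differ by at least $1/40-\rho\ge1/50$ in more than $D/20$ payload coordinates, and $50\sqrt{20}<250$.

(iii) Every component of every field below lies in $[-1/2,1/2]$, so squared errors never exceed $D$.

*The uniform background.* Given $x_t=x$, the density of $\Delta$ is proportional to $p_S(x+\theta\Delta)$. Integration by parts gives

$$
\int\Delta_j\,p_S(x+\theta\Delta)\,d\Delta=\theta\int\Big(\frac18-\frac{\Delta_j^2}2\Big)\partial_jp_S(x+\theta\Delta)\,d\Delta .
$$

Thus $|b_{S,j}|\le\theta G_0/8$, and the same bound holds for $\hat b_j$ when $\theta<1/4$. The uniform component of $p_S$ therefore contributes at most $C\rho D\log G_0\le C/D$ to $\mathcal E$.

It remains to treat $x_1\sim q_S$. Let $b_S^\circ$ be the velocity of $q_S$. Then $b_S=\lambda b_S^\circ$, where $\lambda=(1-\rho)q_{S,t}/((1-\rho)q_{S,t}+\rho)$. Consequently

$$
(1-\rho)\int q_{S,t}\,\|b_S-b_S^\circ\|^2\le D\rho\int\lambda\le D\rho. \tag{S1}
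$$

*Erasures.* Call $x_t$ *clean* if, for every $j$, neither endpoint of window $j$ lies in $[0,\rho]\cup[a_j,a_j+\rho]$. Each coordinate of $x_t$ has density at most $1/\theta$, so $x_t$ is unclean with probability at most $4D\rho/\theta$.

At a clean point, window $j$ contains the interval indexed by $w_j$, and it either contains or misses the whole of the other interval. Call $j$ *erased* if the window contains both. The posterior of $(w,\zeta)$ is then its prior conditioned on the non-erased bits.

At clean points, erasure of $j$ coincides with the event that the window contains the value of $y_j$ obtained by flipping $w_j$. Given $y$, these events are independent. Their probability is at least $1-1/(40\theta)$ on payload coordinates, and on key coordinates it is exactly

$$
\chi=(2\theta-1)_+/\theta .
$$

Let $\theta\ge2/5$. By Hoeffding's inequality, outside an event of probability $e^{-cD}$, a clean point has at most $m/10-1$ non-erased payload coordinates. Each erased payload bit is then uniform under the posterior. So is each erased key bit whose block has at least two erasures. For these coordinates, and for all non-erased ones, $|b^*_j-b^\circ_{S,j}|\le\rho/\theta$.

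The only remaining coordinates are the sole erasures of their key blocks. Counting them gives

$$
\mathbb E\|b^*-b_S^\circ\|^2\le kn\chi(1-\chi)^{n-1}+C/D,\qquad\theta\ge2/5. \tag{S2}
$$

*Integration in time.* If $\theta<1/4$, or if $\theta\le1/2$ and $x_t$ is clean, each key window meets only one of its two intervals. The key bits then determine $S$, and $\hat b=b_S$. Hence the range $\theta\le1/2$ contributes at most $CD^2\rho=C/D$.

For $\theta>1/2$, almost surely $\hat b$ equals $b_S$ or $b^*$, so (S1) and (S2) apply. Since $d\theta/\theta=\theta\,d\chi\le d\chi$,

$$
\mathcal E\le\frac CD+2\int_0^1kn\chi(1-\chi)^{n-1}d\chi=\frac CD+\frac{2k}{n+1}\le\frac{Ck^2}{D}.
$$

The velocity of a mixture is $\mathbb E[b_S\mid x_t]$, so Jensen's inequality extends the bound to mixtures. ∎

### 1.2 The lower bound for all samplers

**Proposition 2 (Query lower bound).** *In the setting of Proposition 1, consider a randomized adaptive algorithm that knows the family and the entire field $\hat b$, but not $S$. Suppose it makes at most $K$ calls, each returning the exact score $s_S(x,t)$ or the pair $(V_S(x),\nabla V_S(x))$. If its output law is within $1/2000$ of $p_S$ in $W$ for every $S$, then $K\ge(2^{k-1}-1)/(2D)$.*

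*Proof.* We compare with a run on uninformative answers, a standard argument also used in [8]. The interpolant density at $x$ equals $\rho+(1-\rho)\theta^{-D}q_S(\text{box})$. It is locally constant unless, for some $j$, an endpoint of window $j$ lies in $O_S+\{0,a_j\}$. For fixed $j$, these sets are disjoint as $S$ varies. A given score call therefore returns zero for all but at most $2D$ labels. An energy call returns $(-\log\rho,0)$ unless $x\in Y_S$, which holds for at most one label.

Fix the algorithm's randomness and run it, for at most $K$ calls, with these default answers. For all but $2DK$ labels, the true run is identical. The closed $1/500$-neighborhoods of the $Y_S$ are disjoint, so the default output lies in at most one of them. For uniform $S$, the output thus lies in the correct neighborhood with probability at most $(2DK+1)/2^k$.

By Markov's inequality, $W\le1/2000$ forces this probability to be at least $3/4-\rho\ge1/2$. ∎

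### 1.3 Ambiguity under translation invariance

**Proposition 3 (Translation-invariant pair).** *Let $\gamma\equiv0$ and $D=dN$, with $N$ sufficiently large. There are two smooth positive translation-invariant densities at $W$-distance at least $1/(600\sqrt d)$, and one field with $\mathcal E\le C(\log N)^2/N$ for both.*

*Proof.* It suffices to treat $d=1$. The other Cartesian directions can be filled with independent uniform coordinates, whose velocity vanishes.

Take $k=1$ and shift all coordinates of $p_S$ by a common uniform $\tau\in\mathbb T$. Bars denote quantities for the shifted targets, so $\bar x_t=x_t+\tau\mathbf 1$. Averaging preserves the force bound $G_0$.

*Separation.* Compare points of $Y_0$ and $Y_1$ under a relative shift of size $\tau'\le1/2$. If $\tau'\le1/100$, use the payload coordinates whose bits differ. If $1/100<\tau'\le1/4$, use the key coordinates. Otherwise use all payload coordinates. In each case, at least $D/20$ coordinates differ by at least $1/110$. The shifted supports are thus more than $1/500$ apart, and $W\ge(1-2\rho)/500$.

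*The field.* Put $L=C_1(\log D)/D$, with $C_1$ a large constant. We define the field on four ranges of $\theta$, and set it to zero wherever a rule is undefined. The background estimate and (S1) carry over unchanged.

(a) Let $\theta<1/5$. The difference between key coordinate $j$ and any payload coordinate lies within $\theta+1/40+\rho<1/4$ of $w_j/2$. Hence $\bar q_{0,t}$ and $\bar q_{1,t}$ have disjoint supports. Use $\bar b_S$ on the support of $\bar q_{S,t}$.

For the next two ranges we estimate $\tau$. The payload coordinates of $x_t$ lie in the arc $[-\theta/2,\theta/2+1/40+\rho]$, whose length is between $0.2$ and $0.6$. Any $\lfloor m/10\rfloor$ of them are independent, with density at least $1/2$ on this arc except within $\rho$ of its ends. By a union bound over $O(1/L)$ short subarcs, they meet every subarc of length $L/10$ with probability at least $1-D^{-2}$.

Let $\hat\tau\in[0,1)$ be the least shift for which all payload coordinates of $\hat x=\bar x_t-\hat\tau\mathbf 1$ lie in the arc. On the event above, $|\mathrm{wrap}(\hat\tau-\tau)|\le L/10$.

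(b) Let $1/5\le\theta\le1/2-L$. On that event, rounding the key coordinates of $\hat x$ recovers $S$. Use the velocity of the decoded label. The mean-square error is at most $1/D$.

(c) Let $|\theta-1/2|<L$. Use $b^*(\hat x,t)$. Since $\bar b_S^\circ=\mathbb E[b_S^\circ(x_t)\mid\bar x_t]$, Jensen's inequality gives

$$
\mathbb E\|b^*(\hat x)-\bar b_S^\circ\|^2\le2\,\mathbb E\|b^*(\hat x)-b^*(x_t)\|^2+2\,\mathbb E\|b^*(x_t)-b_S^\circ(x_t)\|^2 .
$$

The last term is $O(1)$ by (S2). Each $b_j^*$ has at most four jumps and is $1/\theta$-Lipschitz between them. Coordinate $j$ lies within $L/10$ of a jump with probability $O(L)$, so the first term on the right is $O(DL)$. This range contributes $O(DL^2)$ to $\mathcal E$.

(d) Let $\theta\ge1/2+L$, so that $\chi\ge2L$. Use $\bar b_0$. Under either label, with probability $1-O(D^{-2})$, the point $x_t$ is clean, has at least two key erasures and has at most $m/10-1$ non-erased payload coordinates. At such points $q_{0,t}=q_{1,t}$ and $|b_{0,j}^\circ-b_{1,j}^\circ|\le4\rho$.

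The two densities $p_{S,t}$ therefore differ by $O(D^{-2})$ in $L^1$, as does each component of the two fluxes $J_S=p_{S,t}b_S$. Averaging over shifts preserves these bounds. Finally,

$$
\bar p_{1,t}\,|\bar b_{0,j}-\bar b_{1,j}|^2\le|\bar J_{0,j}-\bar J_{1,j}|+|\bar p_{0,t}-\bar p_{1,t}| .
$$

Integrating and summing over $j$ gives $O(1/D)$. The four ranges together give $\mathcal E=O(DL^2)$, as claimed. ∎

### 1.4 Convergence of the jump sampler

**Proposition 4 (Force-independent sampling).** *Let $p$ be smooth and positive, and let $0<\delta<1/4$. Assume one of the following.*

*(a) $\gamma\equiv0$, $D=dN$, and $p$ is invariant under common translations of the $N$ atoms. Put $A=8D^2/\delta^2$.*

*(b) $\gamma(t)=gt(1-t)$ with $0<g\le1$. Put $\gamma_0=g\delta/(2D)$ and $A=CD^2\gamma_0^{-4}$.*

*For any measurable heads, the jump sampler makes at most $CD^4A^5\delta^{-4}$ calls and achieves $W\le C(\sqrt{\mathcal L}+\delta)$. Only the loss on $[\delta/D,1-\delta]$ is needed. In case (a), $b$ may be replaced by its zero-center-of-mass projection.*

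*Proof.* There are at most $1/h$ steps, each with at most $M+2$ calls, which gives the stated cost.

*Regularity.* The flux $J=p_tb$ satisfies $\partial_tp_t=-\nabla\cdot J$. We claim that on $[\delta/D,1-\delta]$,

$$
\|b_j\|_\infty,\quad\|\partial_j^2p_t\|_1,\quad\|\partial_j^2J_j\|_1,\quad\|\partial_t^2p_t\|_1\ \le A. \tag{S3}
$$

In case (a), for a monomial $f$ of degree at most two, put $p^f(x)=\int f(\Delta)\,p(x+\theta\Delta)\,d\Delta$. Then

$$
p_t=p^1,\qquad J_j=p^{\Delta_j},\qquad\partial_t^2p_t=\sum_{i,j}\partial_i\partial_j\,p^{\Delta_i\Delta_j}.
$$

Each $p^f$ is the convolution of $p$ with a product of one-dimensional kernels, each of $L^1$ norm at most $1$ and total variation at most $2/\theta$. Hence $\|\partial_i\partial_jp^f\|_1\le4/\theta^2$ for $i\ne j$.

Write $i\sim j$ if the two coordinates belong to the same Cartesian direction. Translation invariance gives $\sum_{i\sim j}\partial_ip^f=0$, so

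$$
\partial_j^2p^f=-\sum_{i\sim j,\ i\ne j}\partial_i\partial_jp^f,\qquad\|\partial_j^2p^f\|_1\le4N/\theta^2 .
$$

This proves (S3). The center-of-mass projection subtracts $N^{-1}\sum_{i\sim j}J_i$ from $J_j$. By the same invariance this leaves $\nabla\cdot J$ unchanged, and (S3) still holds.

In case (b), $\gamma\ge\gamma_0$. Let $\phi_\gamma$ be the wrapped Gaussian density. Then

$$
p_t(x)=\mathbb E\,\phi_\gamma(x-x_1+\theta\Delta),\qquad J_j(x)=\mathbb E[\Delta_j\phi_\gamma(x-x_1+\theta\Delta)]-\gamma\dot\gamma\,\partial_jp_t(x).
$$

Spatial derivatives of $\phi_\gamma$ of order at most four have $L^1$ norm at most $C\gamma^{-4}$, and $\partial_\gamma\phi_\gamma=\gamma\nabla^2\phi_\gamma$. This gives the three derivative bounds. Comparing each periodic image with the nearest one gives $|\partial_j\log\phi_\gamma|\le C\gamma^{-2}$. Hence $|s_j|$ and $|b_j|$ are at most $C\gamma^{-2}\le A$.

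*A reference step.* Fix $t$, abbreviate $p_t$ to $p$, and let $\Lambda(t)$ be the integrand of $\mathcal L$. Clipping does not increase it. Define a reference step with the same proposal and the same cut edges, but with acceptance probability

$$
a=\tfrac12\big[\min(1,R)+\varsigma\ell\,b_j(x)\mathbf 1\{R\ge\tfrac12\}\big],\qquad R=p(x')/p(x).
$$

We show that it is close to the implemented step and nearly carries $p_t$ to $p_{t+h}$. For fixed $j,\varsigma$, put

$$
Q(x)=r\sum_{i=0}^M\big(p\,|\hat s_j-s_j|^2\big)(x^{(i)}),\qquad T(x)=r\int_{[x,x']}|\partial_j^2p| .
$$

Then $\int Q\le2\ell\,\mathbb E_p|\hat s_j-s_j|^2$ and $\int T\le r\ell A$.

*Closeness of the two steps.* Taylor's formula gives

$$
p(x^{(i+1)})=\big(1+\varsigma r\hat s_j(x^{(i)})\big)p(x^{(i)})+\epsilon_i,
\qquad
\sum_{i<M}|\epsilon_i|\le r\sum_{i<M}\big(p\,|\hat s_j-s_j|\big)(x^{(i)})+T .
$$

Put $Z=2\sum_{i<M}|\epsilon_i|$. On an uncut edge, solving this recursion yields $p(x^{(i)})\le2p(x)+Z$ and $p(x)|R-\hat R|\le Z$. By Cauchy–Schwarz,

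$$
Z\le2\sqrt{\ell\,(2p(x)+Z)\,Q}+2T .
$$

One of the two terms on the right is at least $Z/2$. In either case,

$$
p(x)\min(1,|R-\hat R|^2)\le\frac{3Z^2}{2p(x)+Z}\le48\ell Q+12T .
$$

Since $\hat R\ge3/4$, the event $R<1/2$ implies $|R-\hat R|>1/4$. Therefore

$$
(a-\hat a)^2\le C\min(1,|R-\hat R|^2)+C\ell^2|\hat b_j-b_j|^2 .
$$

As $\hat a\in[1/4,5/8]$, the KL divergence of a Bernoulli($a$) law from a Bernoulli($\hat a$) law is at most $C(a-\hat a)^2$. Averaging over $x\sim p$, $j$ and $\varsigma$, the mean KL divergence of the reference step from the implemented step is at most

$$
C\ell^2\big(\Lambda(t)/D+A/M\big)\le Ch\big(\Lambda(t)+\delta^2\big). \tag{S4}
$$

*Exceptional edges.* Let $\mathcal B$ be the set of $x$ whose edge is cut or has $R<1/2$. We claim that

$$
p(\mathcal B)\le C\ell^2\big(A+\mathbb E_p|\hat s_j-s_j|^2\big). \tag{S5}
$$

Fix $\lambda>0$. On a coordinate circle, every maximal arc on which $\partial_jp>\lambda p$ has $\partial_jp=\lambda p$ at both ends. The increment of $p$ along it is thus $1/\lambda$ times the increment of $\partial_jp$. Treating $\partial_jp<-\lambda p$ likewise gives $\int_{|s_j|>\lambda}|\partial_jp|\le A/\lambda$, and hence $p(|s_j|>\lambda)\le A/\lambda^2$.

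Put $\kappa=1/(16\ell)$ and distinguish three cases.

- The points with $|s_j(x)|>\kappa/4$ have mass at most $C\ell^2A$.
- Suppose $|s_j(x)|\le\kappa/4$ but $|s_j|$ reaches $\kappa$ on the edge. At the first such point the density is at least $e^{-1/16}p(x)$, so $\partial_jp$ has changed by at least $\kappa p(x)/2$. Thus $p(x)\le(2/\kappa)\int_{[x,x']}|\partial_j^2p|$, and these points have mass at most $32\ell^2A$.
- Otherwise $p\ge p(x)/2$ along the edge and $r\sum_i|s_j(x^{(i)})|\le1/8$. Then $R\ge1/2$, and a cut requires $r\sum_i|\hat s_j-s_j|(x^{(i)})>1/8$. By Cauchy–Schwarz, this forces $p(x)\le256\,\ell Q(x)$.

Integrating the last bound proves (S5).

*Consistency.* The reference flux along an uncut edge is

$$
p(x)\,a=\tfrac12\min\big(p(x),p(x')\big)+\tfrac12\varsigma\ell J_j(x)\mathbf 1\{x\notin\mathcal B\}.
$$

The cutoff is the same for both orientations of an edge, so the first term causes no net change of density. By (S5), dropping the indicator changes the updated density by at most $C\ell^3A(A+\Lambda(t)/D)$ in $L^1$. Without the indicator, the updated density is

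$$
p(x)-\frac{\ell}{4D}\sum_j\big[J_j(x+\ell e_j)-J_j(x-\ell e_j)\big].
$$

By (S3), this is within $C\ell^3A$ of $p-h\nabla\cdot J$ in $L^1$, and the latter is within $h^2A$ of $p_{t+h}$. The reference step therefore carries $p_t$ to $p_{t+h}$ up to a total variation error of at most

$$
Ch\big(\Lambda(t)+\delta\big). \tag{S6}
$$

*Accumulation.* Condition on the time grid, and let $\Sigma_1$ and $\Sigma_2$ be the sums of (S4) and (S6) over its steps. Start both chains from the exact initial marginal. After each step of either chain, apply the correction kernel given by a maximal coupling of the reference update of $p_t$ with $p_{t+h}$.

The corrected reference chain has exact marginals. By the chain rule, the KL divergence between the two corrected path laws, including the states before correction, is at most $\Sigma_1$. Under the reference chain, some correction moves the state with probability at most $\Sigma_2$. By Pinsker's inequality, the same probability under the implemented chain is at most $\Sigma_2+\sqrt{\Sigma_1/2}$. Removing the corrections, the implemented output is within $\Sigma_2+\sqrt{2\Sigma_1}$ of the final marginal in total variation.

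The random grid offset gives $\mathbb E\sum_th\Lambda(t)\le\mathcal L$. Since total variation is at most one, the mean error is at most $C(\sqrt{\mathcal L}+\delta)$. The uniform initialization at time $t$ adds at most $1-(1-t)^D\le Dt\le2\delta$. At the final time $\gamma\le\theta\le2\delta$, so (1) couples the final marginal to the target at mean distance at most $3\delta$. As $\mathrm{dist}\le1/2$, the bound on $W$ follows. ∎

### 1.5 A matching upper bound in the force

**Proposition 5 (Linear cost in the force).** *Let $\gamma\equiv0$ and $0<\delta<1/4$. Let $V$ be smooth, with $\max_j|\partial_jV|\le G$ and $\max V-\min V\le H$, where $G,H\ge1$. Given the exact score and a velocity head with excess loss $\mathcal L$, a sampler achieves $W\le C(\sqrt{\mathcal L}+\delta)$ with $G\cdot\mathrm{poly}(D,H,1/\delta)$ calls.*

*Proof.* We emulate the heads of $\tilde x_t=x_t+\gamma z$, with $\gamma=t(1-t)/D$, and apply Proposition 4(b) with $g=1/D$. Fix $t\in[\delta/D,1-\delta]$.

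Given $\tilde x_t=x$, the law of $z$ has density $R(z)=p_t(x-\gamma z)/\tilde p_t(x)$ relative to the standard Gaussian. Hence

$$
\tilde b(x)=\mathbb E_z\big[R(z)\big(b(x-\gamma z)+\dot\gamma z\big)\big],\qquad
\tilde s(x)=-\gamma^{-1}\mathbb E_z[R(z)z]. \tag{S7}
$$

Clip $\hat b$ to $[-1/2,1/2]^D$ and substitute it for $b$. By Jensen's inequality, this changes $\tilde b$ in mean square by at most $\mathbb E_{p_t}\|\hat b-b\|^2$. We estimate the resulting expressions by self-normalized importance sampling.

*Moments of the weights.* Take $x\sim\tilde p_t$ and an independent Gaussian $z$. The function $(u,v)\mapsto u^{3/2}v^{-1/2}$ is jointly convex, so $\mathbb ER^{3/2}$ is at most its value for a point-mass target. That value is

$$
\Big(\theta^{-1}\int_{\mathbb T}\Psi^{1/2}\Big)^D,\qquad\Psi(u)=\Pr\big(|\mathrm{wrap}(u-\gamma z_1)|\le\theta/2\big).
$$

At distance $v$ from $[-\theta/2,\theta/2]$ we have $\Psi\le e^{-v^2/(2\gamma^2)}$. Therefore

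$$
\mathbb ER^{3/2}\le(1+4\gamma/\theta)^D\le e^4 .
$$

Let $f$ be the constant $1$ or any of the $2D$ scalar functions multiplying $R$ in (S7). Hölder's inequality gives $\mathbb E|Rf|^{5/4}\le C\gamma_0^{-5/4}$.

The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum X_i|^q\le2\sum\mathbb E|X_i|^q$ for independent centered variables and $1\le q\le2$. Apply it conditionally on $x$ with $q=5/4$. An average of $Rf$ over $P$ Gaussian draws then has an error whose $5/4$-th moment is at most $C\gamma_0^{-5/4}P^{-1/4}$. Consequently, $P=\mathrm{poly}(D,1/\delta,1/\eta)$ draws bring all $2D+1$ averages within $\eta$ of their means, with probability at least $1-\eta$.

*Computing the weights.* Self-normalization needs only the differences $\log p_t(x-\gamma z)-\log p_t(x)$. Each is an integral of $s$ along $D$ axis-parallel legs of length at most $1/2$.

On a piece of a leg of length at most $\theta$, all the moving windows share a point. Splitting them there writes $p_t=f_1+f_2$, with both terms nonnegative and monotone. With $p_{\min}=\min p$, we have $p_{\min}\le p_t\le e^Hp_{\min}$, so

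$$
\int\frac{|f_i'|}{p_t}\le\int_0^{e^Hp_{\min}}\frac{du}{\max(u,p_{\min})}=1+H .
$$

Thus $\int|s_j|\le2(1+H)/\delta$ on each leg. Since $|s_j|\le G$, also $\int s_j^2\le2G(1+H)/\delta$.

Estimating the leg integral from $P'$ uniform points therefore has variance at most $G(1+H)/(\delta P')$. By Chebyshev's inequality, $P'=G\cdot\mathrm{poly}(D,H,P,1/\delta,1/\eta')$ makes all $P$ log weights accurate to within $\eta'$, with probability at least $1-\eta'$. Such errors change a self-normalized average by at most $C\eta'$ times the largest sampled $|f|$, whose second moment is at most $CP\gamma_0^{-2}$.

*Conclusion.* Clip all estimates to $[-A,A]$, which contains the quantities being estimated. Choose $\eta$, and then $\eta'$, inverse-polynomial in $D/\delta$ and small enough that the total mean-square estimation error is at most $\delta^2$.

Draw the Gaussian vectors and the relative quadrature positions once, and reuse them at every call. Conditionally on these draws, the emulated heads are fixed measurable functions. Their expected loss on $[\delta/D,1-\delta]$ is at most $2\mathcal L+2\delta^2$, and each evaluation costs $G\cdot\mathrm{poly}(D,H,1/\delta)$ calls. Proposition 4(b) and Jensen's inequality complete the proof. ∎
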